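# Reweighted Local SGD for Highly Heterogeneous Federated Learning: A Fourth-Root Law for Local Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

In nonconvex federated learning, the best known communication bounds contain a heterogeneity term that does not decrease with the local computation budget $\mathcal B$. We determine how much of this term local computation can remove. Let $D_p$ be the data distribution of worker $p$, and let $D$ be the average of these distributions. Apart from the usual noise terms, the minimax squared gradient norm after $R$ rounds is

$$
\widetilde\Theta\left(\frac{L\Delta}{R}\left[\frac1{\sqrt{\mathcal B}}+\min_p\,\sup_{A}\frac{|D(A)-D_p(A)|}{\min\{\sqrt R,\ (1+\mathcal B D_p(A))^{1/4}\}}\right]\right),
$$

where $A$ ranges over events, $L$ is the smoothness and $\Delta$ is the initial gap. This holds for *every* family of data distributions with a bounded number of distinct members. The upper bound is attained by Reweighted Local SGD (RW-L-SGD), which learns sample weights from gradients alone. The lower bound covers all randomized algorithms that draw fresh samples in each round, even with unlimited message length. If the density ratios have a bounded moment of order $4/3$, local computation divides the heterogeneity term by $\mathcal B^{1/4}$. Higher moments give nothing more, lower moments give less, and a bounded KL divergence gives only a polylogarithmic gain.

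## 1 Introduction

Local methods save communication by letting workers take many steps between synchronizations. A fair comparison of such methods fixes the number $\mathcal B$ of stochastic gradients that a worker may compute per round. Under this convention, Murata and Suzuki (2021) showed that their BVR-L-SGD reaches squared gradient norm $\varepsilon$ in order $1/(\sqrt{\mathcal B}\varepsilon)+\zeta/\varepsilon$ rounds, up to noise terms. Here $\zeta$ bounds the difference between local Hessians. Local computation therefore beats the $1/\varepsilon$ rate of minibatch methods when $\zeta$ is small.

The term $\zeta/\varepsilon$ has remained in later work. It appears for CE-LSGD (Patel et al., 2022), for DANE+ (Jiang et al., 2024) and in the sharp analysis of SCAFFOLD with client selection (Tovmasyan et al., 2026). Patel et al. (2022) also proved that it is necessary for zero-respecting methods when only $\zeta$ is controlled. When $\zeta$ is comparable to the smoothness, none of these bounds improves on minibatch methods, however large $\mathcal B$ is.

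The parameter $\zeta$ ignores the fact that all workers average the *same* loss, often over overlapping distributions. In the most heterogeneous experiment of Murata and Suzuki, one class makes up 85% of each local dataset. The local Hessians can then be far apart. Yet each worker sees every class, and at the population level $dD/dD_p\le 6$. A worker could imitate the global objective by reweighting its samples, but it does not know the weights, and evaluating learned weights uses up its budget. This leads to our question: ***for given data distributions, how much heterogeneity can a local budget $\mathcal B$ remove?***

| Algorithm | Communication rounds |
|---|---|
| Minibatch SARAH | $\frac1\varepsilon$ |
| BVR-L-SGD, CE-LSGD | $\frac1{\sqrt{\mathcal B}\varepsilon}+\frac{\chi}{\varepsilon}$ |
| Lower bound with exact local gradients only | $\frac\chi\varepsilon$ |
| **RW-L-SGD and matching lower bound**, $\alpha\ge\frac43$ | $\frac1{\sqrt{\mathcal B}\varepsilon}+\frac{\chi}{\mathcal B^{1/4}\varepsilon}+\left(\frac\chi\varepsilon\right)^{2/3}$ |
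| **RW-L-SGD and matching lower bound**, $1\le\alpha<\frac43$ | $\frac1{\sqrt{\mathcal B}\varepsilon}+\frac{\chi}{\mathcal B^{1-1/\alpha}\varepsilon}+\left(\frac\chi\varepsilon\right)^{2/3}$ |

**Table 1.** The special case $\Vert dD/dD_p-1\Vert_{L^\alpha(D_p)}\le\chi\le1$ for all $p$, in which $\zeta$ can be of order $\chi$. We set $L=\Delta=1$ and omit logarithms and noise terms.

### Main Contributions

**Algorithmic Features.** RW-L-SGD runs bias-variance reduced local steps on reweighted samples. The weight is a sum of $O(\log\mathcal B)$ online learners, indexed by how rare the samples they correct are. Learners for rare samples keep short histories, so they can be evaluated on many samples. No data, labels or density ratios are exchanged, and each worker sends $O(1)$ vectors per round.

**Theoretical Features.** Our main result is the formula in the abstract (Theorems 4.5 and 5.1, Corollary 5.2). It is optimal for each family of distributions separately. It has three consequences.

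- The heterogeneity term decays with the budget, with a phase transition at the moment of order $4/3$. The second moment, which usually governs importance sampling, plays no special role.
- With bounded KL divergence alone, no polynomial budget gives a polynomial saving in rounds.
- Per-sample gradients can save polynomially many rounds compared with *exact* local gradients.

**Other Related Work.** Hsu et al. (2020) reweight local samples using known class proportions, and Killamsetty et al. (2021) fit sample weights by gradient matching. Fitting a distribution to adaptively chosen queries by multiplicative weights comes from private data analysis (Hardt and Rothblum, 2010; Ullman, 2015). Learners over bounded measures of prescribed mass appear in Barak et al. (2009). Jiang et al. (2025) learn curvature online to speed up nonconvex optimization. Our estimators build on SARAH (Nguyen et al., 2017), the normalized steps of SPIDER (Fang et al., 2018) and STORM (Cutkosky and Orabona, 2019).

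The lower bound uses a chain function (Carmon et al., 2020), noise confined to the current link (Arjevani et al., 2023), links that alternate between workers (Arjevani and Shamir, 2015) and weakly biased signs (Peng et al., 2026). The new ingredients are the division of the budget across rarity levels and the matching information bound for links tied to a hidden event (Lemma C.2).

## 2 Problem Definition and Assumptions

**Notation.** The norm $\|\cdot\|$ is Euclidean, $[m]=\{1,\dots,m\}$, and $\wedge,\vee$ denote minimum and maximum. We set $v/\|v\|=0$ when $v=0$. Tildes on $O$, $\Omega$ and $\Theta$ hide logarithmic factors.

### 2.1 Problem Setting

There are $P$ workers with objectives $f_p(x)=\mathbb E_{z\sim D_p}\ell(x,z)$ on $\mathbb R^d$. We write $D=\frac1P\sum_pD_p$ and $f=\frac1P\sum_pf_p$. The loss may be randomized, as with dropout. Formally, each sample carries an independent seed that is uniform on $[0,1]$.

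An algorithm runs for $R$ rounds. In each round, every worker draws fresh samples from its distribution and makes at most $\mathcal B$ *calls*. A call selects a point $x$ and one of the worker's samples $z$ from that round, and returns $\ell(x,z)$ and $\nabla\ell(x,z)$. Calls may be adaptive and may revisit a sample. They are the only access to the samples. Workers communicate at the end of each round.

The *error* of an algorithm is $(\mathbb E\|\nabla f(x^{\rm out})\|)^2$. The mean squared gradient norm is treated after Theorem 4.5.

### 2.2 Theoretical Assumptions

For a distribution $D'$, define the **residual heterogeneity**

$$
\Gamma_{\mathcal B,R}(D'\|D_p)=\sup_A\frac{|D'(A)-D_p(A)|}{\sqrt R\wedge(1+\mathcal BD_p(A))^{1/4}} .
$$

This is the total variation distance with a discount for events that worker $p$ sees often. Attaching independent seeds does not change it. Indeed, the conditional probability of an event given the data is a mixture of indicators of its level sets, and the denominator is concave in $D_p(A)$.

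**Assumption 1 (Heterogeneity).** There are a worker, say worker 1, and a distribution $D'$ such that $\Gamma_{\mathcal B,R}(D'\|D_1)\le\Gamma$ and $f-\mathbb E_{D'}\ell(\cdot,z)$ has a $\zeta$-Lipschitz gradient.

Taking $D'=D_1$ gives $\Gamma=0$ and the usual Hessian similarity. Taking $D'=D$ gives $\zeta=0$ and a condition on the distributions alone.

**Assumption 2 (Smoothness).** Every $\nabla\ell(\cdot,z)$ is $L$-Lipschitz.

**Assumption 3 (Initial gap).** $f(x_0)-\inf f\le\Delta$.

**Assumption 4 (Variance).** $\mathbb E_{D_p}\|\nabla\ell(x,z)-\nabla f_p(x)\|^2\le\sigma^2$ for all $x$ and $p$.

The algorithm takes $L,\Delta,\sigma,\zeta,\Gamma$ as inputs. We call worker 1 the *leader* and write $\mathbb E_1$ for expectation over an independent $z\sim D_1$.

## 3 Approach and Proposed Algorithms

### 3.1 Core Concepts and Approach

This subsection is informal.

**Reweighting.** Let $\partial_{x,y}(z)=\nabla\ell(x,z)-\nabla\ell(y,z)$. BVR-L-SGD replaces $\mathbb E_D\partial_{x,y}$ by $\mathbb E_1\partial_{x,y}$. We use $\mathbb E_1[(1+h)\partial_{x,y}]$ with a learned function $h$.

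**Learning from the bias.** After each local run, the workers measure the bias at one random point of the run. Its direction defines a linear loss for an online learner of $h$. Small regret implies small average bias along the trajectory, even if $1+h$ never approaches the density ratio.

**The price of a weight.** After $J$ updates, evaluating $h$ on a new sample costs about $J$ calls, so only $\mathcal B/J$ samples can be weighted per round. Suppose that a missing mass $\tau$ lies on an event of local probability $\pi$. The average regret is about $\tau/\sqrt J$, and the sampling error is about $\tau\sqrt{J/(\mathcal B\pi)}$. These balance at $J=\sqrt{\mathcal B\pi}$, where both equal $\tau/(\mathcal B\pi)^{1/4}$.

**Rarity levels.** The best history length depends on $\pi$. We therefore use one learner for each scale of $\pi$ and each sign, and restart each on its own schedule. A penalty keeps the mass of each learner from growing much beyond $\pi$.

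### 3.2 Concrete Algorithm

Let $\mathcal B\ge16$ and $R\ge3$. Let $T$ and $K=2^I$ be the largest powers of two with $3T\le R$ and $(16+12I)K^2\le\mathcal B$. Set

$$G=2(\mathcal B/K^2)^{1/4}\Gamma,\qquad n=P\lfloor\mathcal B/3\rfloor\ge K^2 .$$

For each level $e=(i,\varsigma_e)\in\mathcal E=\{0,\dots,I\}\times\{\pm1\}$, set

$$
\pi_e=4^{-i},\quad b_e=2^i,\quad J_e=T\wedge K2^{-i},\quad C_e=\frac{4G\sqrt{J_e}}{\pi_e},\quad \eta_e=\frac1{8\sqrt{J_e}} .
$$

Level $e$ maintains a function $\theta_e(z)$. These functions define

$$w_e=\frac1{1+\exp(-\theta_e)},\qquad h=\sum_e\varsigma_eC_ew_e .$$

Using fresh independent samples from $D_1$, the leader estimates $\mathbb E_1[(1+h)\partial_{x,y}]$ without bias by

$$
\mathrm{Diff}_m(x,y)=\frac1{mK}\sum_{l=1}^{mK}\partial_{x,y}(z_l)+\sum_e\frac{\varsigma_eC_e}{mb_e}\sum_{l=1}^{mb_e}w_e(z_{e,l})\,\partial_{x,y}(z_{e,l}).
$$

**Algorithm 1: RW-L-SGD**$(x_0,\rho)$

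Set $\beta=1\wedge(L\rho/\sigma)$ and $\theta_e\equiv\log\pi_e$. Use $T$ rounds to average $nT$ sample gradients at $x_0$, equally many from each worker, and call the result $\widetilde v_0$. For $t=1,\dots,T$:

1. The leader computes and broadcasts $(x_t,\hat x_t)=\text{Local-Routine}(x_{t-1},\widetilde v_{t-1})$.
2. Each worker draws $\lfloor\mathcal B/3\rfloor$ samples. Let $\bar g(\cdot)$ be the average gradient of these $n$ samples. Aggregate it at $x_{t-1},x_t,\hat x_t$, and set
$$\widetilde v_t=\bar g(x_t)+(1-\beta)\big(\widetilde v_{t-1}-\bar g(x_{t-1})\big).$$
3. The leader sets $\hat a_t=\mathrm{Diff}_K(\hat x_t,x_{t-1})-\bar g(\hat x_t)+\bar g(x_{t-1})$ and $r_t=\hat a_t/\|\hat a_t\|$. These define
$$\phi_t(z)=\langle r_t,\partial_{\hat x_t,x_{t-1}}(z)\rangle/(L\rho)\in[-1,1].$$
4. For each $e$, the leader computes the mean $\hat M_e$ of $w_e$ on $Kb_e$ fresh samples and updates
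$$\theta_e\leftarrow\theta_e-\eta_e\big(\varsigma_e\phi_t+\mathbf 1[\hat M_e>\pi_e]\big).$$
If $J_e$ divides $t$, it then resets $\theta_e\equiv\log\pi_e$.

Return $x^{\rm out}=\hat x_t$ for a uniformly random $t\in[T]$.

**Algorithm 2: Local-Routine**$(y_0,v_0)$

For $k=0,\dots,K-1$, set
$$y_{k+1}=y_k-\frac\rho K\frac{v_k}{\|v_k\|},\qquad v_{k+1}=v_k+\mathrm{Diff}_1(y_{k+1},y_k).$$
Return $(y_K,y_{\hat k})$, where $\hat k$ is uniform on $\{0,\dots,K-1\}$.

*Remark (Communication and computation).* The leader represents $\theta_e$ by a constant and the triples $(x_{s-1},\hat x_s,r_s)$ since the last reset. Evaluating $w_e(z)$ takes at most $2(J_e-1)$ calls. Since $b_eJ_e\le K$, the estimator $\mathrm{Diff}_m$ takes at most $2mK(1+|\mathcal E|)$ calls. Steps 3 and 4 and the next Step 1 thus take at most
$$4K^2(1+|\mathcal E|)+2K^2|\mathcal E|=(16+12I)K^2\le\mathcal B$$
calls, so they fit in one round. Step 2 is another round. The total is at most $3T\le R$ rounds.

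## 4 Convergence Analysis

Assumptions 1–4 hold throughout this section. The proofs are in Appendices A and B.

### 4.1 Analysis of Local-Routine

Let $w_{e,t}$ and $h_t$ be the weights at the start of iteration $t$. Define the mass, the sampling error and the bias by

$$
M_{e,t}=\mathbb E_1w_{e,t},\qquad V_t=\frac1K+\sum_eC_e\sqrt{\frac{M_{e,t}}{Kb_e}},
$$
$$
a_t=\mathbb E_1[(1+h_t)\partial_{\hat x_t,x_{t-1}}]-\mathbb E_D\partial_{\hat x_t,x_{t-1}} .
$$

**Proposition 4.1.** For every $t\in[T]$,
$$
\mathbb E\|\nabla f(\hat x_t)\|\le\frac{\mathbb E[f(x_{t-1})-f(x_t)]}\rho+\frac{L\rho}{2K}+2\,\mathbb E\big[\|\widetilde v_{t-1}-\nabla f(x_{t-1})\|+\|a_t\|+L\rho V_t\big].
$$

### 4.2 Analysis of RW-L-SGD

The first lemma gives each level a target of the right mass.

**Lemma 4.2.** There are functions $w_e^*$ with values in $[0,1]$ and $\mathbb E_1w^*_e\le\pi_e$ such that $h^*=\sum_e\varsigma_eC_ew_e^*$ satisfies
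$$|\mathbb E_1[(1+h^*)\phi]-\mathbb E_{D'}\phi|\le2G\quad\text{whenever }|\phi|\le1 .$$

The second controls the bias and the sampling error together.

**Lemma 4.3.** With $\gamma_0=\zeta/L+5/K+133\,G(I+2)^2$,
$$\frac1T\sum_{t=1}^T\mathbb E\left[\frac{\|a_t\|}{L\rho}+V_t\right]\le\gamma_0 .$$

**Lemma 4.4.** For every $t\ge0$,
$$\mathbb E\|\widetilde v_t-\nabla f(x_t)\|^2\le\frac{\sigma^2}{nT}+\frac{4L\rho\sigma+2L^2\rho^2}n .$$

These results combine into the upper bound. Denote the noise terms by
$$\mathcal N=\left(\frac{L\Delta\sigma}{\mathcal BPR}\right)^{2/3}+\frac{\sigma^2}{\mathcal BPR}.$$

**Theorem 4.5.** With $\rho=\big(\frac{\Delta}{LT\gamma_0}\big)^{1/2}\wedge\big(\frac{\Delta^2n}{T^2L\sigma}\big)^{1/3}$, RW-L-SGD satisfies
$$
\big(\mathbb E\|\nabla f(x^{\rm out})\|\big)^2=O\left(\frac{\zeta\Delta}R+\frac{L\Delta\log^3\mathcal B}{R}\Big(\Gamma+\frac1{\sqrt{\mathcal B}}\Big)+\mathcal N\right).
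$$

The choice $D'=D_1$ recovers the online rate of BVR-L-SGD up to logarithms.

*Remark (Mean squared norm).* Let $\varepsilon<L\Delta$ be the bound in Theorem 4.5. Following Ghadimi and Lan (2013), run $s=\lceil\log_2(L\Delta/\varepsilon)\rceil$ independent copies. Estimate the gradient at each output and at $x_0$ with $\mathcal BPR$ samples each, and return the point with the smallest estimate. By Markov's inequality and $\|\nabla f(x_0)\|^2\le2L\Delta$, this point satisfies
$$\mathbb E\|\nabla f\|^2\le8\varepsilon+2^{2-s}L\Delta+8(s+1)\sigma^2/(\mathcal BPR)=\widetilde O(\varepsilon).$$
The procedure takes $O(sR)$ rounds.

## 5 Lower Bound and Optimality

We now allow arbitrary randomized algorithms in the model of Section 2.1, with messages of any length. The proofs are in Appendix C. Define
$$\Gamma_*=\min_p\Gamma_{\mathcal B,R}(D\|D_p),\qquad\bar\Gamma=\Gamma_*\vee\mathcal B^{-1/2}.$$

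**Theorem 5.1.** Fix any distributions $D_1,\dots,D_P$, of which $Q$ are distinct. Let $\kappa=\lceil24\log(4PR\mathcal B)\rceil$, and suppose that $\sigma^2\ge L\Delta/(\bar\Gamma R)$. For every algorithm there is a loss in dimension $(QR+1)\kappa$ that satisfies Assumptions 2–4 and for which, with probability at least $1/2$,
$$\|\nabla f(x^{\rm out})\|^2\ge\frac{c}{Q^2\kappa^2}\cdot\frac{L\Delta\,\bar\Gamma}{R}.$$
Here $c>0$ is an absolute constant. The statement has two variants.

- (a) If workers may keep their samples across rounds, it holds with $\mathcal B$ replaced by $\mathcal BR$ throughout.
- (b) If calls return only $f_p(x)$ and $\nabla f_p(x)$, it holds with $\bar\Gamma$ replaced by $\min_p\sup_A|D(A)-D_p(A)|$, when this is positive.

**Corollary 5.2 (Minimax error).** Fix any $D_1,\dots,D_P$ with $Q=O(1)$. Let $\mathcal B\ge16$, $R\ge3$ and $\sigma^2\ge L\Delta/(\bar\Gamma R)$. Over all dimensions and all losses satisfying Assumptions 2–4, the minimax error is
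$$\widetilde\Theta\left(L\Delta\wedge\left[\frac{L\Delta}R\Big(\Gamma_*+\frac1{\sqrt{\mathcal B}}\Big)+\mathcal N\right]\right).$$

The next corollary evaluates $\Gamma_*$ on standard classes and yields Table 1.

**Corollary 5.3.** Let $\alpha\ge1$, $a=\frac14\wedge(1-\frac1\alpha)$ and $\mathcal B\ge16$.

- (i) If $D\ll D_p$ and $\|dD/dD_p-1\|_{L^\alpha(D_p)}\le\chi$ for some $p$, then $\Gamma_*\le\chi(R^{-1/2}\vee\mathcal B^{-a})$.
- (ii) For $\chi\le1$ and even $P$, this bound is attained up to a constant by a family with $Q=2$ in which every worker satisfies the condition.
- (iii) For even $P$, some family with $Q=2$ has $\mathrm{KL}(D\|D_p)\le1$ for all $p$ and $\Gamma_*=\Omega(1/\log\mathcal B)$.

## 6 Conclusion and Future Work

Local computation reduces the heterogeneity term, and the residual heterogeneity $\Gamma_{\mathcal B,R}$ measures what is left. The discrepancy on an event is divided by the fourth root of the number of times a worker can sample that event in a round, up to a cap of $\sqrt R$.

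Three cases are not settled here. First, the lower bound for a fixed family loses a factor $Q^2$ when there are many distinct distributions, although the worst-case rates in Table 1 are unaffected. Second, if samples may be stored, our bounds leave a gap between the budgets $\mathcal B$ and $\mathcal BR$. Third, the matching lower bound does not cover the low-noise range $\sigma^2<L\Delta/(\bar\Gamma R)$.

## A Analysis of Local-Routine

### Proof of Proposition 4.1

Condition on the start of iteration $t$, which fixes $h_t$ and $V_t$. The samples in $\mathrm{Diff}_m(x,y)$ are independent and $w_e^2\le w_e$. Its variance is therefore at most

$$
\frac{L^2\|x-y\|^2}m\Big(\frac1K+\sum_e\frac{C_e^2M_{e,t}}{b_e}\Big)\le\frac Km L^2\|x-y\|^2V_t^2. \tag{1}
$$

The conditional means of the increments of $v_k$ telescope, so
$$
v_k-\nabla f(y_k)=\big(v_0-\nabla f(y_0)\big)+\big(\mathbb E_1[(1+h_t)\partial_{y_k,y_0}]-\mathbb E_D\partial_{y_k,y_0}\big)+Z_k,
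$$
where $Z_k$ is a martingale with $Z_0=0$. Each step has length at most $\rho/K$, so (1) gives $\mathbb E\|Z_k\|^2\le L^2\rho^2V_t^2$ for $k\le K$. At $k=\hat k$, the middle term is $a_t$.

For any vectors $u,v$, the triangle inequality gives
$$\langle v/\|v\|,u\rangle\ge\|u\|-2\|v-u\|. \tag{2}$$
Together with smoothness, this yields
$$
f(y_{k+1})\le f(y_k)-\frac\rho K\big(\|\nabla f(y_k)\|-2\|v_k-\nabla f(y_k)\|\big)+\frac{L\rho^2}{2K^2}.
$$
Sum over $k=0,\dots,K-1$, divide by $\rho$ and take expectations. ∎

## B Analysis of RW-L-SGD

### Proof of Lemma 4.2

If $G=0$, then $D'=D_1$ and we take $w^*_e=0$. Suppose that $G>0$, and let $g(s)=\sqrt T\wedge(1\vee K^2s)^{1/4}$. Then $g$ is nondecreasing, $g(s)/s$ is nonincreasing and $g(\pi_e)=\sqrt{J_e}$. Since $R<6T$ and $\mathcal B\ge16K^2$, Assumption 1 gives $|D'(A)-D_1(A)|\le Gg(D_1(A))$.

Fix a sign $\varsigma$, and let $\nu$ be the positive part of the signed measure $\varsigma(D'-D_1)$. Monotonicity of $g$ gives $\nu(A)\le Gg(D_1(A))$ for every $A$. Let $u$ be the density of $\nu$ with respect to $D_1$, with $u=\infty$ on a $D_1$-null set that carries the singular part. Define the nondecreasing thresholds $c_{-1}=0$ and $c_i=G4^ig(4^{-i})$.

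We claim that $s:=D_1(u>c_i)\le4^{-i}$ for $0\le i\le I$. Otherwise
$$c_is<\nu(u>c_i)\le Gg(s)\le c_is,$$
which is a contradiction.

For $e=(i,\varsigma)$ we have $C_e=4c_i$. Put $w_e^*=u\,\mathbf 1[c_{i-1}<u\le c_i]/C_e$. Then $w^*_e\le\frac14\mathbf 1[u>c_{i-1}]$, so $\mathbb E_1w_e^*\le4^{-i}$. The part of $\nu$ that these functions do not represent has mass
$$\nu(u>c_I)\le Gg(4^{-I})=G.$$
Adding the two signs proves the lemma. ∎

### Proof of Lemma 4.3

*Reduction to regret.* Given the history through Step 1, the vector $\hat a_t$ has mean $a_t$. By (1) and $n\ge K^2$, the conditional mean of $\|\hat a_t-a_t\|$ is at most $L\rho(V_t+1/K)\le2L\rho V_t$. Lemma 4.2 and Assumption 1 give, for every outcome,
$$
\frac{\langle r_t,a_t\rangle}{L\rho}=\mathbb E_1[(1+h_t)\phi_t]-\mathbb E_D\phi_t\le\mathbb E_1[(h_t-h^*)\phi_t]+2G+\frac\zeta L .
$$
Write $S_{e,t}=\sqrt{M_{e,t}/(Kb_e)}$. Applying (2), we obtain
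$$
\mathbb E\Big[\frac{\|a_t\|}{L\rho}+V_t\Big]\le2G+\frac\zeta L+\frac5K+\sum_eC_e\,\mathbb E\Big[\mathbb E_1[(w_{e,t}-w_e^*)\varsigma_e\phi_t]+5S_{e,t}\Big]. \tag{3}
$$

*One level.* Fix $e$, and drop the indices $e$ and $t$. Use the potential
$$\Phi(\theta)=\mathbb E_1[\log(1+\exp\theta)-w^*\theta].$$
It is nonnegative because $0\le w^*\le1$. Its value after a reset is at most $\pi(1+\log(1/\pi))$.

Let $\lambda=\mathbf 1[\hat M>\pi]$. The update adds $\delta=-\eta(\varsigma\phi+\lambda)$ to $\theta$, and $|\delta|\le2\eta\le1$. Hence $\log(1+\exp\theta)$ changes by
$$\log\big(1+w(\exp(\delta)-1)\big)\le w(\delta+\delta^2).$$
Let $\Phi^+$ be the potential after the update and before any reset. Since $\mathbb E_1w^*\le\pi$,
$$
\mathbb E_1[(w-w^*)\varsigma\phi]\le\frac{\Phi-\Phi^+}\eta-\lambda(M-\pi)+4\eta M. \tag{4}
$$

Put $X=(M-\pi)\vee0$. Checking the cases $\lambda=0$ and $\lambda=1$ shows that
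$$\lambda(M-\pi)\ge X-|\hat M-M|.$$
The conditional mean of $|\hat M-M|$ is at most $S$. Since $Kb\pi\ge J\ge1$,
$$
S\le\frac\pi{\sqrt J}+\sqrt{\frac{X\pi}J}\le\frac X{12}+\frac{4\pi}{\sqrt J},\qquad4\eta M\le\frac X2+\frac\pi{2\sqrt J}.
$$
Thus $-X+6S+4\eta M\le25\pi/\sqrt J$, and (4) gives
$$
\mathbb E\big[\mathbb E_1[(w-w^*)\varsigma\phi]+5S\big]\le\frac{\mathbb E[\Phi-\Phi^+]}\eta+\frac{25\pi}{\sqrt J}.
$$

*Summation.* The period $J$ divides $T$, and the potential telescopes within each period. The time average of the right-hand side is therefore at most
$$\frac{(33+8i\log4)\,\pi}{\sqrt J}\le\frac{33(i+1)\pi}{\sqrt J}.$$
Since $C_e\pi_e/\sqrt{J_e}=4G$, the sum over $e$ in (3) averages to at most $132\,G(I+1)(I+2)$. The lemma follows. ∎

### Proof of Lemma 4.4

Let $E_t=\widetilde v_t-\nabla f(x_t)$, and let $\xi=\bar g-\nabla f$ in iteration $t$. Then
$$E_t=(1-\beta)E_{t-1}+\beta\xi(x_t)+(1-\beta)\big(\xi(x_t)-\xi(x_{t-1})\big).$$
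The samples are drawn after $x_t$ is fixed, so the last two terms have conditional mean zero. Since $\|x_t-x_{t-1}\|\le\rho$,
$$\mathbb E\|E_t\|^2\le(1-\beta)\mathbb E\|E_{t-1}\|^2+2(\beta^2\sigma^2+L^2\rho^2)/n.$$
Iterate from $\mathbb E\|E_0\|^2\le\sigma^2/(nT)$. Then use $\beta\sigma^2\le L\rho\sigma$ and $L^2\rho^2/\beta\le L\rho\sigma+L^2\rho^2$. ∎

### Proof of Theorem 4.5

Average Proposition 4.1 over $t$, and apply Lemmas 4.3 and 4.4. Since $n^{-1/2}\le1/K\le\gamma_0$,
$$
\mathbb E\|\nabla f(x^{\rm out})\|\le\frac\Delta{\rho T}+O\Big(L\rho\gamma_0+\sqrt{\frac{L\rho\sigma}n}+\frac\sigma{\sqrt{nT}}\Big).
$$
For the stated $\rho$, the square of this bound is
$$O\Big(\frac{L\Delta\gamma_0}T+\Big(\frac{L\Delta\sigma}{nT}\Big)^{2/3}+\frac{\sigma^2}{nT}\Big).$$
Finally, $T=\Theta(R)$, $n=\Theta(\mathcal BP)$, and both $I$ and $\mathcal B/K^2$ are $O(\log\mathcal B)$. ∎

## C Analysis of the Lower Bound

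Auxiliary symbols in this appendix are unrelated to those of the algorithm. We take $x_0=0$.

### C.1 A chain that exposes one block per call

Let $N=QR+1$ and $x=(x_1,\dots,x_N)\in(\mathbb R^\kappa)^N$. Fix *keys* $s_j\in\{\pm\kappa^{-1/2}\}^\kappa$, and put $d_j=\|x_j-s_j\|^2$. We say that $x$ *hits* $s_j$ if $d_j\le1/4$. A hit allows at most $\kappa/4$ sign disagreements. By Hoeffding's inequality, a fixed $x$ hits a uniformly random key with probability at most $e^{-\kappa/8}$.

Fix a nondecreasing $C^\infty$ function $\Psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define
$$
\varphi_j=\Psi(16d_j-1),\qquad\widetilde\varphi_j=\Psi(8d_j-1),\qquad g_j=\widetilde\varphi_j\,\Psi\Big(1-\sum_{i<j}\varphi_i^2\Big),
$$
$$
\Pi(v)=\frac v{\|v\|}\int_0^{\|v\|}\Psi(3-r)\,dr\qquad(v\in\mathbb R^\kappa).
$$
The map $\Pi$ is the identity for $\|v\|\le2$. It is 1-Lipschitz, its norm is at most 3, and its second derivative is bounded by an absolute constant. Put $W_j=3+\langle s_j,\Pi(x_j)\rangle\in[0,6]$. For $\gamma\in(0,1]$ and vectors $y_j$ with $\|y_j\|\le1$, let
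$$
\ell_0(x;y)=\frac\gamma2\|x\|^2-\gamma\sum_j(1-\widetilde\varphi_j)W_j-\sum_jg_j\big(3\gamma+\langle y_j,\Pi(x_j)\rangle\big). \tag{5}
$$
Let $\ell_0^m$ be the function obtained by setting $\varphi_j=\widetilde\varphi_j=1$ for all $j\ge m$.

**Lemma C.1.** There is an absolute constant $c_1\ge1$ for which the following hold.

1. $\ell_0(\cdot;y)$ is $c_1$-smooth, and the last sum in (5) has gradient norm at most $c_1$.
2. The function $F=\ell_0(\cdot;\gamma s)/\gamma$ satisfies $F(0)-\inf F\le6N$. If $x$ does not hit $s_N$, then $\|\nabla F(x)\|>1/4$.
3. If $x$ hits no $s_j$ with $j\ge m$, then $\ell_0=\ell_0^m$ near $x$. At any $x$, the value and gradient of $\ell_0^m$ are determined by $s_{<m}$ and a single block $y_j$. The index $j\le m$ depends only on $x$ and $s_{<m}$.

*Proof.* (1) The first two terms of (5) are block separable with bounded Hessians. For the last sum, let $j(x)$ be the first index with $d_j>1/8$, or $\infty$ if there is none. For $j\ne j(x)$, one factor of $g_j$ is $\Psi$ evaluated at a nonpositive argument. Then $g_j$ and all its derivatives vanish at $x$. It therefore suffices to bound a single summand.

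Let $S=\sum_{i<j}\varphi_i^2$. Its Hessian is block diagonal and bounded. Where $S\le1$,
$$\|\nabla S\|^2=4\sum_{i<j}\varphi_i^2\|\nabla\varphi_i\|^2=O(1).$$
Hence every factor of the summand has bounded value, gradient and Hessian.

(2) We have $F=\frac12\|x\|^2-\sum_j(1-\widetilde\varphi_j+g_j)W_j$, and the coefficients lie in $[0,1]$. So $F(0)\le0$ and $F\ge-6N$.

Suppose that $x$ does not hit $s_N$, and let $j$ be the first index with $d_j>1/16$. All earlier $\varphi_i$ vanish, so the coefficient of $W_j$ equals 1 for every value of $x_j$. Each later $g_i$ depends on $x_j$ as a nonincreasing function of $d_j$ that is constant for $d_j\ge1/8$. Since $W_i\ge0$,
$$\nabla_{x_j}F=x_j-\Pi'(x_j)^\top s_j+\lambda(x_j-s_j),$$
where $\lambda\ge0$, and $\lambda=0$ if $d_j\ge1/8$. If $\|x_j\|\le2$, this vector is $(1+\lambda)(x_j-s_j)$, whose norm exceeds $1/4$. Otherwise $\lambda=0$ and the norm exceeds 1.

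(3) Near such a point, $\varphi_j=\widetilde\varphi_j=1$ for all $j\ge m$. In $\ell_0^m$, the keys $s_{\ge m}$ no longer appear. As in part (1), only the summand with index $j(x)\wedge m$ contributes to the last sum. ∎

### C.2 Tying the chain to the distributions

Relabel the workers so that $D_1,\dots,D_Q$ are the distinct distributions. A worker has *type* $q$ if its distribution is $D_q$. Block $j$ has type $q$ if $j\equiv q\pmod Q$. Put
$$\gamma=\frac{\bar\Gamma}{16Q\kappa}.$$

Each sample uses its data $\omega$ and its seed to generate signs $\xi=(\xi_1,\dots,\xi_N)$, with $\xi_j\in\{\pm1\}^\kappa$. The rule does not involve the keys. The loss of the sample is $\ell_0(x;y)$, where $y_j=\xi_j\odot s_j$ is the entrywise product.

**Case 0: $\Gamma_*\le\mathcal B^{-1/2}$.** All signs are independent with mean $\gamma$.

Otherwise, choose for each type $q$ an event $A_q$ such that $\pi_q=D_q(A_q)$ and $\tau_q=D(A_q)-\pi_q$ satisfy
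$$|\tau_q|\ge\tfrac12\Gamma_*h_q,\qquad h_q=\sqrt R\wedge(1+\mathcal B\pi_q)^{1/4}.$$
Put $u_q(\omega)=\mathbf 1_{A_q}(\omega)-\pi_q$ and $\mu_q=Q\gamma/\tau_q$. Then
$$\kappa|\mu_q|\le\frac1{8h_q}.\tag{6}$$

The seed selects a uniform index $\iota\in[Q]$. Blocks whose type differs from $\iota$ receive independent uniform signs. Given $\omega$, the signs of type $q=\iota$ are drawn as follows.

**Case 1: $h_q=\sqrt R$.** Let $n_q\le2R\kappa$ be the number of these signs, and let $S$ be their sum. Their density relative to the uniform law is
$$1+\mu_qu_q(\omega)\,\frac{n_q\operatorname{sign}(S)}{\mathbb E_{\rm unif}|S|}.$$
Hölder's inequality and $\mathbb E_{\rm unif}S^4\le3n_q^2$ give $\mathbb E_{\rm unif}|S|\ge\sqrt{n_q/3}$. By (6), the density is nonnegative. By symmetry, it integrates to one and each sign has mean $\mu_qu_q(\omega)$.

**Case 2: $h_q<\sqrt R$.** These signs are independent with mean $\mu_qu_q(\omega)$.

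In Cases 1 and 2, each sign of type $q$ has mean $\mu_q\tau_q/Q=\gamma$ under $D$. Since $\ell_0$ is affine in $y$, the global objective is $\gamma F$ in all cases.

**Lemma C.2.** Fix a block $m$ of type $q$. Consider a deterministic procedure with $\mathcal B$ independent samples from $D_q$. It adaptively reads at most $\mathcal B$ blocks $\xi^i_j$, where $i$ indexes the sample. Let $\mathbb P_1$ be the law of its observations. Let $\mathbb P_0$ be that law when every $\xi_m^i$ is replaced by independent uniform signs. Then, for every event $E$,
$$\mathbb P_1(E)\le\sqrt{2\,\mathbb P_0(E)}.$$

*Proof.* We give the procedure all the blocks $\xi_m^i$ at the start, at no cost. By Cauchy–Schwarz, it suffices to show that the likelihood ratio $\Lambda$ of the enlarged observations satisfies $\mathbb E_0\Lambda^2\le2$.

In Case 0, $\mathbb E_0\Lambda^2=(1+\gamma^2)^{\kappa\mathcal B}\le2$. In Case 1, $\mathbb E_{D_q}u_q=0$. The signs of type $q$ are therefore uniform and independent of all other signs, and $\Lambda=1$.

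Consider Case 2. We also reveal all the indices $\iota$, all blocks of other types, and all blocks of samples with $\iota\ne q$. These have the same law under both measures. Condition on them, and drop the subscript $q$. At most $\mathcal B$ samples remain, and each lies in $A$ independently with probability $\pi$. If $\pi=0$, then $u=0$ almost surely and $\Lambda=1$. So assume that $\pi>0$.

Put $\delta=\kappa|\mu|$. By (6), $\delta\le1/8$ and $\mathcal B\pi\delta^4\le8^{-4}$. Relative to the uniform law, the densities of a block on $A$ and off $A$ are
$$p_1(\xi)=\prod_{l=1}^\kappa(1+\mu(1-\pi)\xi_l),\qquad p_0(\xi)=\prod_{l=1}^\kappa(1-\mu\pi\xi_l).$$
Both are at least $7/8$, and $|p_1-p_0|\le\delta e^\delta\le\frac87\delta$. Write $p_b=bp_1+(1-b)p_0$.

*The likelihood ratio.* Let $b_i$ be the posterior probability that sample $i$ lies in $A$, given the blocks other than $m$ that have been read from it. The probability of a sequence of observations factors over the samples. Hence, at every stage,
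$$
\Lambda=\prod_i\Lambda_i,\qquad\Lambda_i=p_{b_i}(\xi^i_m)=v_i+w_i(b_i-\pi),
$$
where $v_i=p_\pi(\xi_m^i)$ and $w_i=(p_1-p_0)(\xi^i_m)$.

*A potential.* Let $\psi(b)=b-\pi-\pi\log(b/\pi)$. The inequality $\log r\le2(\sqrt r-1)$ gives
$$\psi(b)\ge(\sqrt b-\sqrt\pi)^2\ge(b-\pi)^2/4.$$
Therefore
$$
H_i:=v_i^2+2v_iw_i(b_i-\pi)+4w_i^2\psi(b_i)\ \ge\ \Lambda_i^2\ \ge\ (7/8)^2 .
$$

*One read.* Suppose that a new block of sample $i$ is read. Under $\mathbb P_0$ it has conditional density $p_{b_i}$. The posterior becomes $b_i(1+Y)$, where $Y=p_1/p_{b_i}-1$ is evaluated at that block. The variable $Y$ has conditional mean zero, and $|Y|\le\frac43\delta$. Since $-\log(1+Y)\le-Y+Y^2$, the conditional mean increase of $\psi(b_i)$ is at most $2\pi\delta^2$. The conditional mean increase of $H_i$ is then at most
$$8w_i^2\pi\delta^2\le14\pi\delta^4H_i.$$
The other factors do not change. So each read multiplies $\mathbb E_0\prod_iH_i$ by at most $1+14\pi\delta^4$.

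*The initial value.* Before any read, the variables $H_i=v_i^2$ are independent. Let $u'$ be an independent copy of $u$. We have $\mathbb Eu=0$ and $|\mathbb Eu^r|\le\pi$ for $r\ge2$, so
$$
\mathbb E_0v_i^2=\mathbb E(1+\mu^2uu')^\kappa=1+\sum_{r\ge2}\binom\kappa r\mu^{2r}(\mathbb Eu^r)^2\le1+\pi\delta^4 .
$$
Altogether, $\mathbb E_0\Lambda^2\le\exp(15\mathcal B\pi\delta^4)\le2$. ∎

### Proof of Theorem 5.1

Draw the keys independently and uniformly. In round $r$, assign to a worker of type $q$ the *barrier* $m=(r-1)Q+q$. Call one of its queries *forbidden* if it hits some $s_j$ with $j\ge m$.

Consider the modified run in which every call is answered using $\ell^m_0$, with the caller's current barrier. By Lemma C.1(3), if this run contains no forbidden query, it coincides with the true run.

Fix a worker and a round of the modified run. Condition on the keys, the algorithm's randomness and all samples except those of this worker in this round. Earlier rounds involve only the keys $s_{<m}$. By Lemma C.1(3), the worker's calls form a procedure of the kind in Lemma C.2. Let $E$ be the event that one of them is forbidden.

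Under $\mathbb P_0$, the vectors $y_m^i=\xi^i_m\odot s_m$ are uniform and independent of the other blocks. The law of the queries then does not depend on $s_{\ge m}$. The average of $\mathbb P_0(E)$ over these keys is thus at most $\mathcal BNe^{-\kappa/8}$. By Lemma C.2 and Jensen's inequality, $E$ has probability at most $\sqrt{2\mathcal BN}\,e^{-\kappa/16}$.

The modified run never uses $s_N$, so its output hits $s_N$ with probability at most $e^{-\kappa/8}$. A union bound shows that the true output hits $s_N$ with probability at most
$$(PR+1)\sqrt{2\mathcal BN}\,e^{-\kappa/16}\le4(PR\mathcal B)^{3/2}e^{-\kappa/16}\le\tfrac12 .$$
Fix keys for which this bound holds.

It remains to rescale. Put $\lambda^2=\Delta/(L\bar\Gamma R)$ and
$$\ell(x,z)=\frac{L\lambda^2}{c_1}\,\ell_0(x/\lambda;y).$$
We apply the argument above to the correspondingly rescaled algorithm. By Lemma C.1, the loss is $L$-smooth and its gradient variance is at most $L^2\lambda^2\le\sigma^2$. The initial gap is at most $6L\lambda^2\gamma N\le\Delta$. With probability at least $1/2$,
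$$
\|\nabla f(x^{\rm out})\|^2>\Big(\frac{L\lambda\gamma}{4c_1}\Big)^2=\frac{L\Delta\bar\Gamma}{4096\,c_1^2Q^2\kappa^2R}.
$$

For (a), condition on the keys, the algorithm's randomness and the samples of the other workers. The run up to this worker's queries in round $r$ reads at most $\mathcal BR$ blocks from at most $\mathcal BR$ of its samples. The same proof applies with that budget.

For (b), set $h_q=1$, choose $A_q$ to attain the total variation distance, and use the product law of Case 2 for every type. Under $D_q$, the barrier block has mean zero. The modified exact oracle then depends only on $s_{<m}$, so Lemma C.2 is not needed. ∎

### Proof of Corollary 5.2

For the upper bound, apply Theorem 4.5 with $D'=D$ and the best leader, or return $x_0$.

Theorem 5.1 gives the first term of the lower bound. The noise terms are those of Arjevani et al. (2023), and we verify them in the present model. Let $M=\mathcal BPR$. Both constructions below use only the seeds.

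First take $\ell=\frac L2x^2-\sigma\xi x$ on $\mathbb R$. Here $\xi$ is a sign with unknown mean $\pm\mu$, where $\mu=\frac1{2\sqrt M}\wedge\frac{\sqrt{L\Delta}}\sigma$. The two laws of $M$ signs have total variation distance at most $2/3$, and the two gradients differ by $2\sigma\mu$ everywhere. The error is therefore $\Omega(L\Delta\wedge\sigma^2/M)$. This also covers the other noise term when $\sigma^2\ge L\Delta\sqrt M$.

Otherwise, let $R'=\lceil(L\Delta\sqrt{2M}/\sigma^2)^{2/3}\rceil$, so that
$$(L\Delta\sigma/M)^{2/3}=\Theta\big(L\Delta/\sqrt{MR'}\big).$$
If $R'>R$, this quantity is $O(L\Delta/(R\sqrt{\mathcal B}))$, which is already covered. If $R'\le R$, a single worker can simulate the algorithm on losses that use only the seeds. It needs $R'$ rounds and budget $\mathcal B'=\mathcal BP\lceil R/R'\rceil\le2M/R'$. Since $\sigma^2\ge L\Delta\sqrt{\mathcal B'}/R'$, Theorem 5.1 with $P=1$ gives error $\widetilde\Omega(L\Delta/\sqrt{MR'})$. ∎

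### Proof of Corollary 5.3

(i) Let $s=D_p(A)$. Hölder's inequality gives $|D(A)-D_p(A)|\le\chi s^{1-1/\alpha}\le\chi s^a$. The claim follows from $(1+\mathcal Bs)^{1/4}\ge(\mathcal Bs)^a$ and $s\le1$.

(ii) Use three data points. Give half of the workers the law $(\pi+2\tau,\ \pi,\ 1-2\pi-2\tau)$. Give the other half the same law with the first two masses exchanged. For every worker, one point has local mass $\pi$ and global mass $\pi+\tau$. Hence
$$
\Gamma_*\ge\tau\big(R^{-1/2}\vee(1+\mathcal B\pi)^{-1/4}\big),\qquad\Big\|\frac{dD}{dD_p}-1\Big\|_{L^\alpha(D_p)}\le2\tau\pi^{1/\alpha-1}.
$$
Take $\tau=\chi\pi^{1-1/\alpha}/4$. The choice $\pi=1/4$ gives $\Gamma_*=\Omega(\chi(R^{-1/2}\vee\mathcal B^{-1/4}))$. The choice $\pi=1/\mathcal B$ gives $\Gamma_*=\Omega(\chi\mathcal B^{1/\alpha-1})$. The larger of the two matches (i).

(iii) In the same family, take $\pi=1/\mathcal B$ and $\tau=1/(4\log\mathcal B)$. Then $\Gamma_*\ge2^{-1/4}\tau$, and
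$$\mathrm{KL}(D\|D_p)\le(\pi+\tau)\log(1+\tau/\pi)\le(\pi+\tau)\log\mathcal B\le1 .\qquad∎$$
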